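# An Infeasible-Interior-Point Algorithm Can Have Asymptotic Convergence Factor 1 − Θ(1/n)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wright's infeasible-interior-point algorithm for monotone linear complementarity problems converges with Q-order 2 when there is a strictly complementary solution. We show that without this assumption there may be no local speed-up at all. For every constant centering parameter, every sufficiently wide neighborhood, and all large $n$, we construct a positive definite problem of order $n$ on which the algorithm, run from its standard starting point, has asymptotic convergence factor $1-\Theta(1/n)$. The iterates are feasible after one step, and no run with feasible iterates can have a slower order. This one problem requires $\Omega(n\log(1/\epsilon))$ iterations for every $\epsilon\in(0,1)$.

## 1 Introduction

Given a positive semidefinite $n\times n$ matrix $M$, not necessarily symmetric, and $h\in\mathbb R^n$, the monotone linear complementarity problem asks for $(x,y)$ with

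$$y=Mx+h,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

Wright [11] added "fast" steps to the "safe" steps of Zhang's algorithm [13]. He proved that the merit function $\phi(x,y)=x^Ty+\|y-Mx-h\|$ decreases globally at a linear rate, and locally with Q-order 2. His assumptions include the existence of a strictly complementary solution.

That assumption cannot simply be removed. Ye and Anstreicher [12] gave an example of linear convergence in its absence, and Monteiro and Wright [7] ruled out superlinear convergence on degenerate problems for a large class of algorithms. Mizuno [6] and Sturm [8] recovered superlinear convergence by using different steps. The known obstruction, however, is a constant: on the problem $y=x$, a step reduces the gap by a factor of at most four. It leaves open whether the algorithm eventually converges at a rate independent of $n$.

Lower bounds that grow with $n$ are known for linear programming. Todd and Ye [10] obtained $\Omega(n^{1/3})$ iterations for long-step methods, and Deza, Nematollahi, and Terlaky [3] obtained nearly $\sqrt n$ for path following. Allamigeon, Benchimol, Gaubert, and Joswig [1] showed that log-barrier methods are not strongly polynomial. Each of these examples controls a finite portion of a run and says nothing about its limiting rate.

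In this paper, we determine the order of the worst limiting rate for runs that become feasible. Suppose that safe steps use a constant centering parameter $\sigma\in(0,1/2]$, and that the neighborhood parameter $\gamma$ is small enough in terms of $\sigma$. For all large $n$, we construct a positive definite $M$ such that, with $h=0$ and $x^0=y^0=e$,

$$\phi(x^k,y^k)\ge 2\exp\Big(-\frac{k}{c\gamma^5n}\Big)\qquad\text{for all }k\ge0,$$

where $c>0$ depends only on $\sigma$. The classical long-step analysis [4] gives a matching upper bound, as far as the dependence on $n$ is concerned. We know of no earlier example in which the limiting factor of such a line-search method tends to one with the dimension. We also show that, for $h=0$ and feasible iterates, some restriction on $\gamma$ relative to $\sigma$ is necessary.

The normalized iterates in our example are periodic. A $6\times6$ block circles the central ray under full Newton steps. Twice in each revolution, it drives a chain of $O(\log n)$ variables through many oscillations, which forces $\Omega(n)$ short steps. A fixed-point argument closes the orbit. Several ingredients have precedents. Constraints are replicated in [3], oscillations are produced by iterated folding in Telgarsky [9], and a problem is fitted to a prescribed self-similar orbit in Mascarenhas [5]. Periodic normalized iterates of a different method, primal-dual affine scaling, are studied by Bruin, Fokkink, Gu, and Roos [2].

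The result concerns exact arithmetic. The entries of $M$ are real numbers supplied by Brouwer's theorem, and we make no claim that the orbit is stable.

Section 2 recalls the algorithm, and Section 3 contains technical results. Section 4 defines a family of problems, whose step lengths are estimated in Section 5. The main theorems are proved in Section 6.

We write $e$ for the vector of ones, $w_i=x_iy_i$, and $\mu=x^Ty/n$. A point is *feasible* if $y=Mx+h$ and $(x,y)\geq 0$. The *graph* of a matrix $M$ is the subspace $\{(x,Mx)\}$.

## 2 The Algorithm

At a point $(x,y)>0$, and for given $\tilde\sigma,\tilde\beta,\tilde\gamma$, the direction is defined by

$$M\Delta x-\Delta y=y-Mx-h,\qquad y_i\Delta x_i+x_i\Delta y_i=\tilde\sigma\mu-w_i\quad(1\le i\le n). \tag{2}$$

This system has a unique solution. We call $(x^+,y^+)=(x+\Delta x,y+\Delta y)$ the *Newton point*. An argument $\alpha$ indicates evaluation at $(x,y)+\alpha(\Delta x,\Delta y)$. The step length minimizes $\phi(\alpha)$ over those $\alpha\in[0,1]$ for which

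$$(x(\alpha),y(\alpha))>0,\qquad \mu(\alpha)\ge(1-\tilde\beta)(1-\alpha)\mu,\qquad w_i(\alpha)\ge\tilde\gamma\mu(\alpha)\ \text{ for all } i. \tag{3}$$

The algorithm of [11] has parameters $\bar\gamma\in(0,1/2)$, $\rho\in(0,\bar\gamma)$, and $\bar\phi>0$. Put $\gamma=2\bar\gamma$. The starting point must satisfy $w_i\ge\gamma\mu$. With $t=1$ and $\gamma_0=\gamma$ initially, iteration $k$ proceeds as follows.

1. If $\phi_k\le\bar\phi$, compute a *fast step* with $\tilde\sigma=\mu_k$, $\tilde\beta=\bar\gamma^t$, and $\tilde\gamma=\bar\gamma(1+\bar\gamma^t)$. If it reduces $\phi$ to at most $\rho\phi_k$, accept it, set $\gamma_{k+1}=\tilde\gamma$, and increase $t$ by one.
2. If no fast step was accepted, take a *safe step* with $\tilde\sigma=\sigma$, $\tilde\beta=0$, and $\tilde\gamma=\gamma_{k+1}=\gamma_k$.

In [11], the centering parameter of the safe steps may vary within a subinterval of $(0,1/2]$. We hold it at a constant value $\sigma\in(0,1/2]$ and put

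$$\lambda=(1+\sigma)/2\in(1/2,3/4].$$

## 3 Technical Results

We first describe safe steps from feasible points. The estimates are the standard ones of [4].

**Lemma 3.1** *At a feasible point $(x,y)>0$ with $w_i\ge\tilde\gamma\mu$ for all $i$, the values of $\alpha$ allowed in a safe step form an interval $[0,\bar\alpha]$, where*

$$\bar\alpha\ge\min\Big\{1,\ \frac{\sigma(1-\tilde\gamma)\mu}{\max_i|\Delta x_i\Delta y_i|+\Delta x^T\Delta y/n}\Big\}. \tag{4}$$

*The step length is $\alpha=\min\{\bar\alpha,\ (1-\sigma)n\mu/(2\Delta x^T\Delta y)\}$. It is continuous in $(M,h,x,y)$ and satisfies*

$$\alpha\ge\sigma\tilde\gamma(1-\tilde\gamma)/(2n),\qquad \mu(\alpha)\le(1-\alpha/4)\mu .$$

*Proof.* We have $\Delta x^T\Delta y\ge0$ and

$$\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu+\alpha^2\Delta x^T\Delta y/n. \tag{5}$$

Thus $\mu(\alpha)>0$, and the second condition in (3) always holds. Also,

$$w_i(\alpha)-\tilde\gamma\mu(\alpha)=(1-\alpha)(w_i-\tilde\gamma\mu)+\alpha\sigma(1-\tilde\gamma)\mu+\alpha^2\big(\Delta x_i\Delta y_i-\tilde\gamma\Delta x^T\Delta y/n\big).$$

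After division by $\alpha^2$, this expression is strictly decreasing on $(0,1]$ and tends to $+\infty$ at zero. Hence the third condition in (3) defines an interval $[0,\bar\alpha]$ whose endpoint is continuous in the data and satisfies (4). No variable vanishes on this interval, so the first condition holds there too. Minimizing (5) gives the formula for $\alpha$ and the bound $\mu(\alpha)\le(1-\alpha(1-\sigma)/2)\mu$.

Finally, (2) implies

$$\Delta x_i\Delta y_i\le(\sigma\mu-w_i)^2/(4w_i). \tag{6}$$

Since these products have a nonnegative sum,

$$\sum_i|\Delta x_i\Delta y_i|\le\sum_i\frac{(\sigma\mu-w_i)^2}{2w_i}\le \frac{n\mu}{\tilde\gamma}.$$

The lower bound on $\alpha$ follows. ∎

Since $\bar\gamma<\gamma_k\le\gamma$ and $\rho<1/2$, every run satisfies

$$\phi_{k+1}\le\Big(1-\frac{\sigma\bar\gamma(1-\gamma)}{8n}\Big)\phi_k \tag{7}$$

from its first feasible iterate onward.

**Lemma 3.2** *If $h=0$ and $(x,y)>0$ is feasible, then $\mu(\alpha)\ge\mu/4$ for all $\tilde\sigma\ge0$ and $\alpha\in[0,1]$. In particular, fast steps are rejected when $\rho<1/4$.*

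*Proof.* The whole line $(x(\alpha),y(\alpha))$, $\alpha\in\mathbb R$, lies in the graph of $M$. So the quadratic (5), with $\tilde\sigma$ in place of $\sigma$, is nonnegative on $\mathbb R$. Its discriminant gives $\Delta x^T\Delta y\ge(1-\tilde\sigma)^2n\mu/4$, whence $\mu(\alpha)\ge(1-\alpha(1-\tilde\sigma)/2)^2\mu$. ∎

The next result provides the block that circles the central ray. Equation (8) says that $\lambda^k(X_k,Y_k)$ follows full Newton steps when $\mu_k=\lambda^{2k}$.

**Lemma 3.3** *There are positive numbers $X_k,Y_k$, $k\in\mathbb Z_6$, such that*

$$\lambda(X_kY_{k+1}+Y_kX_{k+1})=X_kY_k+\sigma, \tag{8}$$

$$D_k:=Y_k(X_{k+2}-X_{k+1}/\lambda)-X_k(Y_{k+2}-Y_{k+1}/\lambda)\ne0,$$

*and $U^TV+V^TU$ is positive definite, where $U=(X_{i+k})_{i,k}$ and $V=(Y_{i+k})_{i,k}$.*

*Proof.* Fix $\eta\in(0,\sigma(1-\lambda))$. For small $\varepsilon>0$, set

$$X_0=1,\quad X_2=X_5=\varepsilon,\quad X_3=\frac1{2\lambda},\quad X_4=\frac1\lambda,\quad Y_4=\eta,\quad Y_0=\frac B\varepsilon .$$

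Multiply equation $k=0$ of (8) by $\varepsilon$. The six equations are then smooth at $\varepsilon=0$. At $\varepsilon=0$, equations $k=3,4,5,2,0,1$ determine, in this order,

$$Y_3=\lambda\Big(2-\frac\eta\sigma\Big),\quad Y_5=\sigma+\frac\eta\lambda,\quad B=\frac{\sigma(1-\lambda)-\eta}{\lambda},\quad Y_2=2\sigma,\quad X_1=\frac1\lambda,\quad Y_1=\lambda\sigma .$$

These numbers are positive, and the Jacobian is triangular with nonzero diagonal. The implicit function theorem gives a positive solution for small $\varepsilon>0$.

As $\varepsilon\to0$, the $(k,l)$ entry of $\varepsilon(U^TV+V^TU)$ tends to the limit of $B(X_{k-l}+X_{l-k})$. This limit is $2B$ if $k=l$ and $B/\lambda$ otherwise. The limiting matrix $B\big((2-1/\lambda)I+ee^T/\lambda\big)$ is positive definite because $\lambda>1/2$.

The quantities $\varepsilon D_0,\ D_1,\ D_2,\ D_3,\ \varepsilon D_4,\ D_5$ tend to

$$-\frac B{\lambda^2},\qquad \frac\sigma2-2+\frac\eta\sigma+\frac{2\sigma}{\lambda^2},\qquad \frac{\sigma^2}{\lambda^2},\qquad -\frac{Y_3}{\lambda^2}-\frac\sigma{2\lambda},\qquad -\frac B\lambda,\qquad \frac B\lambda .$$

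Choose $\eta$ so that the second limit is nonzero, and then take $\varepsilon$ small. ∎

We fix these numbers and define $p^k=\big((X_{i+k})_i,(Y_{i+k})_i\big)\in\mathbb R^6\times\mathbb R^6$. The points $p^0,\dots,p^5$ are a basis of the graph of the positive definite matrix $VU^{-1}$. Let $S$ shift the index $i$ by three, so that $Sp^k=p^{k+3}$.

Small perturbations of this orbit can be corrected within three steps.

**Lemma 3.4** *There are smooth functions $q^1,q^2$ of $(q^0,\sigma_0,\sigma_1,\sigma_2)$, defined near $(p^0,\sigma,\sigma,\sigma)$ and equal to $p^1,p^2$ at that point, with the following property. Put $q^3=p^3$ and $\lambda_k=(1+\sigma_k)/2$. For $k=0,1,2$, corresponding coordinate pairs $(X,Y)$ of $q^k$ and $(X',Y')$ of $q^{k+1}$ satisfy*

$$\lambda_k(XY'+YX')=XY+\sigma_k. \tag{9}$$

*Proof.* For each index $i$, there are three equations in four unknowns. At the base point, the Jacobian of the first two equations with respect to the pair in $q^1$ has determinant $\lambda^2D_i$. The third equation does not involve $q^1$. Its gradient with respect to the pair in $q^2$ is nonzero, since $D_{i+1}\ne0$. The Jacobian therefore has full row rank, and the implicit function theorem applies. ∎

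## 4 A Family of Positive Definite Problems

In this section, we define matrices $M$ that depend on a parameter $\zeta$. We take $h=0$ and put $\delta=\gamma/\sigma$.

The constants $c$, $C$, and those in $O(\cdot)$ depend only on $\sigma$. We assume that $\gamma$ is sufficiently small in terms of $\sigma$; in particular, $\rho<1/4$. A number $g_0\in(0,1)$, depending only on $\sigma$ and $\gamma$, is fixed after Lemma 5.2. The dimension $n$ is sufficiently large in terms of all of these.

The parameter $\zeta=(q^0,\sigma_0,\sigma_1,\sigma_2,w^0,g)$ ranges over the box $\mathcal D$ defined by

$$\|q^0-p^0\|_\infty\le\sqrt\gamma,\qquad|\sigma_k-\sigma|\le\sqrt\gamma,\qquad w^0\in[2\gamma,3\gamma]^L,\qquad g\in[g_0,1],$$

where $L$ is defined below.

Let $A$ be the $6\times6$ matrix whose graph has the basis $q^1,q^2,q^3,Sq^1,Sq^2,Sq^3$. Note that $Sq^3=p^0$. Since $A=VU^{-1}+O(\sqrt\gamma)$, there is a $\nu=\nu(\sigma)>0$ with $v^TAv\ge\nu\|v\|^2$ for all $v$.

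Define a linear functional $\ell$ on $\mathbb R^6$, which we apply to points of $\mathbb R^6\times\mathbb R^6$ through their first part, by

$$\ell(q^1)=\frac1\lambda,\qquad \ell(q^2)=\frac1{\lambda\lambda_1},\qquad \ell(q^3)=\delta,\qquad \ell\circ S=-\ell. \tag{10}$$

It is uniformly bounded, so there is a $\kappa=\kappa(\sigma)\in(0,1]$ with $\kappa^2\ell(v)^2\le\nu\|v\|^2$ for all $v$. Set

$$N=\lfloor\gamma n\rfloor,\qquad G=\kappa\sqrt N,\qquad L=\lfloor\log_2(\gamma^2G)\rfloor,\qquad N_0=n-6N-L\ge n/2 .$$

Let $a_L=1$, and for $j=L-1,\dots,1$ define

$$\theta_j=1-2^{-j-1},\qquad b_j=a_{j+1}+1,\qquad a_j=(2a_{j+1}+1)/\theta_j .$$

Since $\prod\theta_j\ge1/2$ and $a_j+1\le2(a_{j+1}+1)/\theta_j$, we have $a_j+1\le2^{L-j+2}$. Consequently

$$a_1\le2^{L+1},\qquad\sum_j b_j\le2^{L+1},\qquad\sum_j\frac{b_j^2}{1-\theta_j^2}\le8\cdot4^L\le N_0. \tag{11}$$

The equations $y=Mx$ come in three groups.

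* There are $N_0$ *reference* coordinates, with $y_i=x_i$. Let $\xi$ be the mean of these $x_i$.
* There are $N$ *blocks* of six coordinates, with $y_{(r)}=Ax_{(r)}$. Let $f$ be the mean of the numbers $\ell(x_{(r)})$.
* There are $L$ *chain* coordinates, for which we reserve the index $j=1,\dots,L$. With $s_j=x_j+y_j$ and $d_j=x_j-y_j$, they satisfy

$$d_1=gGf,\qquad d_{j+1}=\theta_js_j-gb_j\xi. \tag{12}$$

Since $y_j=x_j-d_j$ and $s_j=2x_j-d_j$, these equations express $y$ as a linear function of $x$. The resulting matrix $M$ is continuous in $\zeta$.

**Lemma 4.1** *$M$ is positive definite.*

*Proof.* By the Cauchy–Schwarz inequality, $d_{j+1}^2\le s_j^2+b_j^2\xi^2/(1-\theta_j^2)$. Since $4x_jy_j=s_j^2-d_j^2$, it follows from (11) that

$$4\sum_jx_jy_j\ge-G^2f^2-N_0\xi^2\ge-\nu\sum_r\|x_{(r)}\|^2-\|x_{\rm ref}\|^2 .$$

Hence $4x^TMx\ge3\|x_{\rm ref}\|^2+3\nu\sum_r\|x_{(r)}\|^2$. If the right-hand side vanishes, then $\xi=f=0$ and

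$$4x^TMx=s_L^2+\sum_{j<L}(1-\theta_j^2)s_j^2.$$

This is zero only if $s=0$. In that case $d=0$, and so $x=0$. ∎

We consider only points whose reference coordinates all equal $\xi>0$ and whose blocks are all equal. By uniqueness in (2), steps preserve this form. Safe steps from feasible points commute with positive scalar multiplication, so we *normalize* each point to have $\xi=1$. We denote the common block by $p$, so that $f=\ell(p)$.

At a normalized feasible point, put $\sigma'=\sigma\mu$. The Newton point has $\xi^+=(1+\sigma')/2$. Its block $p^+$ solves a system involving only $A$, $p$, and $\sigma'$. With $f^+=\ell(p^+)$, its chain is found level by level from

$$d_1^+=gGf^+,\qquad d_{j+1}^+=\theta_js_j^+-gb_j\xi^+,\qquad y_jx_j^++x_jy_j^+=w_j+\sigma'. \tag{13}$$

Fix a compact neighborhood of $\{p^0,\dots,p^5\}$ in the open positive orthant. Call a normalized positive feasible point *regular* if $p$ lies in this neighborhood and $\gamma/2\le w_j\le\gamma^{-2}$ for all $j$.

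**Lemma 4.2** *At a regular point, $\mu=1+O(\gamma)$, and the reference and block coordinates satisfy $w_i>\gamma\mu$. If also $w_j\ge\gamma\mu$ for all $j$, the safe step has length $\bar\alpha$, and $\Delta x^T\Delta y\le n$.*

*Proof.* The blocks make up a fraction $O(\gamma)$ of the coordinates, and their products lie in $[c,C]$. The chain has only $O(\log n)$ coordinates. This proves the first statement. By (6),

$$\Delta x^T\Delta y/n\le(1-\sigma)^2/4+O(\gamma)<(1-\sigma)\mu/2 .$$

Now apply Lemma 3.1. ∎

## 5 Bounds on the Step Lengths

In this section, we follow the algorithm through half a revolution. It begins at the *entry point* $z^{\rm in}$, which is the normalized feasible point with $p=p^0$ and chain products $w^0$. This point exists and is unique, because (12) and $s_j=(d_j^2+4w_j^0)^{1/2}$ determine its chain recursively. It is regular, it satisfies $w_i>\gamma\mu$ for all $i$, and it has $f=-\delta$.

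Run the algorithm from $z^{\rm in}$ until the normalized value of $f$ reaches $2\delta/3$, shortening the last step so that this value is attained exactly. We call this the *slow phase*, and its last point the *exit point*. Let $\mathcal N(\zeta)$ be the number of steps, where the last step is counted by the fraction of it that is used.

**Lemma 5.1** *The slow phase is finite, and its step lengths sum to at most $10\delta/3$. All its points satisfy*

$$p=p^0+O(\gamma),\qquad\gamma\mu\le w_j\le C_0\gamma,\qquad\text{where } C_0=3\exp(7) .$$

*The exit point and $\mathcal N$ are continuous in $\zeta$.*

*Proof.* Assume inductively that the current point is regular, with $\|p-p^0\|\le\sqrt\gamma$ and $|f|\le\delta$. The linear system for $p^+$ is within $O(\sqrt\gamma)$ of a nonsingular system whose solution, by (8), is $\lambda p^1$. Thus

$$p^+=\lambda p^1+O(\sqrt\gamma),\qquad f^+=1+O(\sqrt\gamma). \tag{14}$$

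A step of length $\alpha$ gives $\xi(\alpha)\in[1-\alpha/2,1]$. Let primes denote values after this step and normalization. Then

$$f'-f=\alpha(f^+-f\xi^+)/\xi(\alpha)\ge\alpha/2,\qquad p'-p=O(\alpha).$$

The step lengths so far therefore sum to at most $10\delta/3$, and $p'=p^0+O(\gamma)$.

For a chain coordinate, (2) and $w_j\ge\gamma\mu$ give

$$\frac12\Big(\frac{x_j'}{x_j}+\frac{y_j'}{y_j}\Big)=\frac{1-\alpha/2+\alpha\sigma\mu/(2w_j)}{\xi(\alpha)}\le1+\frac\alpha\delta. \tag{15}$$

Let $2\psi_j$ be the change in $\log(x_j/y_j)$ during the step. The left-hand side of (15) equals $(w_j'/w_j)^{1/2}\cosh\psi_j$, so

$$w_j'\cosh^2\psi_j\le w_j\exp(2\alpha/\delta). \tag{16}$$

Multiplying these bounds over the steps gives $w_j'\le C_0\gamma$. Moreover $w'_j\ge\gamma\mu'\ge\gamma/2$, since $\mu'\ge N_0/n$. This completes the induction.

By Lemma 3.1, unshortened steps are continuous in $\zeta$ and have lengths bounded away from zero. The normalized value of $f$ is strictly increasing along each step. These facts give finiteness and continuity. In particular, if a step ends exactly at $f=2\delta/3$, then a nearby run uses either almost all of that step or a vanishing fraction of the next one. ∎

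The number of steps can be adjusted through $g$.

**Lemma 5.2** *For all $\zeta\in\mathcal D$, we have $\mathcal N\le1+C(gG+L/\sqrt\gamma)^2$. If $g=1$, then $\lceil\mathcal N\rceil\ge4^{L-2}\exp(-7)$.*

*Proof.* The Newton equation for a chain coordinate can be written as

$$s_j\Delta s_j-d_j\Delta d_j=2(\sigma\mu-w_j).$$

Since $s_j\ge\max(|d_j|,2\sqrt{w_j})$, we have $|\Delta s_j|\le|\Delta d_j|+2/\sqrt\gamma$. Also, $|\Delta d_1|\le CgG$ and $|\Delta d_{j+1}|\le|\Delta s_j|+gb_j$. By (11), all $|\Delta s_j|$ and $|\Delta d_j|$ are at most $C(gG+L/\sqrt\gamma)$. The other components of the direction are $O(1)$. Therefore (4) and Lemma 4.2 give

$$\alpha\ge c(gG+L/\sqrt\gamma)^{-2}$$

for every unshortened step. The upper bound follows.

Now let $g=1$. By (15), a normalized chain variable grows by a factor of less than 9 in one step. Suppose that $d_j$ changes sign during a step, say $x_j\ge y_j$ and $x_j'\le y_j'$. Then

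$$s_j'\le2y_j'\le18y_j\le18\sqrt{C_0\gamma}\le1. \tag{17}$$

A *sweep* of level $j$ is a sequence of consecutive steps taking $d_j$ from at least $a_j$ to at most $-a_j$, or the reverse. Level 1 makes a sweep, since $a_1\le2\gamma^2G\le2\delta G/3$.

At both ends of a sweep of level $j$, we have

$$d_{j+1}\ge\theta_ja_j-b_j=a_{j+1}.$$

By (17), some point in between has $d_{j+1}\le1-b_j=-a_{j+1}$. Each sweep of level $j$ thus contains two sweeps of level $j+1$, and level $L$ makes $2^{L-1}$ sweeps with no steps in common.

When $|d_L|\ge1$, one of $x_L,y_L$ is at least 1 and the other is at most $C_0\gamma$, so $|\log(x_L/y_L)|\ge1$. Summing over the steps, we obtain $\sum|\psi_L|\ge2^{L-1}$.

On the other hand, $w_L$ starts at no more than $3\gamma$ and ends at no less than $\gamma\mu\ge3\gamma/4$. Hence (16) gives

$$\sum\psi_L^2\le\prod\cosh^2\psi_L\le4\exp(7).$$

By the Cauchy–Schwarz inequality, there are at least $4^{L-1}/(4\exp(7))$ steps. ∎

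Put $K=\lfloor4^{L-2}\exp(-7)\rfloor-1$. Since $2^L>\gamma^2G/2$, we have $K\ge c\gamma^4G^2$, and so $K\ge c\gamma^5n$ for another constant $c$. The constants in Lemma 5.2 do not depend on $g_0$, and $L=O(\log n)$. We can therefore fix $g_0$ so that, for all large $n$,

$$\mathcal N<K\ \text{ if }g=g_0,\qquad\mathcal N>K\ \text{ if }g=1. \tag{18}$$

Once $f$ is away from zero, all levels of the chain move almost in proportion to $f$.

**Lemma 5.3** *Consider a regular point with $\delta/2\le f\le5$. Solve (13) with any $\sigma',\xi^+\in[0,1]$ and $|f^+|\le5$, and let $\Theta_j=\theta_1\cdots\theta_{j-1}$. Then*

$$x_j=gG\Theta_j\big(f+O(\gamma^2)\big),\qquad x_j^+=gG\Theta_j\big(f^++O(\gamma^2)\big).$$

*Moreover, with $r_j=x_j^+/x_j$,*

$$x_j^+y_j^+=r_j\big(\sigma'+w_j(1-r_j)\big). \tag{19}$$

*Proof.* If $d_j\ge1$, then $y_j=w_j/x_j\le\gamma^{-2}$. We also have $d_{j+1}=\theta_jd_j+2\theta_jy_j-gb_j$. Induction and (11) give

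$$|d_j/\Theta_j-gGf|\le4L\gamma^{-2}+g2^{L+2}\le5\gamma^2gG .$$

In particular $d_j\ge gG\delta/8\ge1$, which sustains the induction. Since $x_j=d_j+y_j$, the first estimate follows.

From (13), $y_j^+=(w_j+\sigma'-y_jd_j^+)/s_j$. Here $s_j\ge g_0G\delta/8$ and $y_j\le\gamma^{-2}/d_j$. Thus $|d_j^+|\le6G$ implies $|y_j^+|\le1$ for large $n$. The same induction now applies to $d_j^+$ and gives the second estimate. Equation (19) is a rearrangement of the last equation in (13). ∎

Take one safe step from the exit point, and call the normalized result $u^0$.

**Lemma 5.4** *This step has length $O(\gamma)$. The point $u^0$ is regular and satisfies*

$$p=p^0+O(\gamma),\qquad\delta\le f\le4\delta,\qquad w_j\le(1-c)\sigma f .$$

*Proof.* At the exit point $\sigma f=2\gamma/3$, so $\omega_j:=w_j/(\sigma f)$ lies in $[3/2-O(\gamma),\,3C_0/2]$. By (14) and Lemma 5.3, $\Delta x_j/x_j=(1+O(\sqrt\gamma))/f$. Equation (2) gives

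$$w_j(\alpha)=\Big(1+\alpha\frac{\Delta x_j}{x_j}\Big)\Big(w_j\Big(1-\alpha-\alpha\frac{\Delta x_j}{x_j}\Big)+\alpha\sigma\mu\Big).$$

For $\alpha=tf$ with $0\le t\le4$, it follows that

$$\frac{w_j(\alpha)}{\sigma f}=(1+t)\big(1-(\omega_j-1)(t-1)\big)+O(\sqrt\gamma),\qquad\frac{\gamma\mu(\alpha)}{\sigma f}=\frac32+O(\gamma). \tag{20}$$

The reference and block coordinates satisfy (3) for all these $\alpha$.

Let $c_0=1/(8C_0)$. At $t=1+c_0$, the first expression in (20) is at least $13/8-O(\sqrt\gamma)$, so this step is allowed. At $t=4$, the expression is negative. By Lemmas 3.1 and 4.2, the step taken has $t\in[1+c_0,4]$.

After normalization, $f'=(1+t+O(\sqrt\gamma))f\in[\delta,4\delta]$, and

$$\frac{w_j'}{\sigma f'}=1-(\omega_j-1)(t-1)+O(\sqrt\gamma)\le1-c_0/3 .$$

The remaining assertions follow from $\alpha=O(\gamma)$ and (3). ∎

For $k=0,1,2$, define $u^{k+1}$ from $u^k$ as follows. Its reference coordinates equal 1, and its blocks equal $q^{k+1}$. Its chain is $1/\lambda_k$ times the solution of (13) at $u^k$, with

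$$\sigma'=\sigma_k,\qquad\xi^+=\lambda_k,\qquad f^+=\lambda_k\ell(q^{k+1}).$$

These points lie in the graph of $M$. They will be iterates of the algorithm once $\zeta$ has been chosen correctly.

**Lemma 5.5** *The points $u^1,u^2,u^3$ are regular and satisfy $w_i>\gamma\mu$ for all $i$. The chain products of $u^3$ lie in $[2\gamma,3\gamma]$.*

*Proof.* We apply Lemma 5.3 three times, using the values (10).

At $u^0$, we have $r_j=(1+O(\sqrt\gamma))/f$. By Lemma 5.4, $\sigma_0+w_j(1-r_j)$ lies in $[c,C]$. So (19) shows that the chain products of $u^1$ lie in $[c/\gamma,C/\gamma]$.

At $u^1$, we have $f^+=f=1/\lambda$, and so $r_j=1+O(\gamma^2)$. The chain products of $u^2$ are therefore

$$(\sigma_1+O(\gamma))/\lambda_1^2=\sigma/\lambda^2+O(\sqrt\gamma).$$

At $u^2$, we have $r_j=\lambda^3\delta(1+O(\sqrt\gamma))$. The chain products of $u^3$ are therefore

$$\lambda\delta(\sigma+\sigma/\lambda^2)(1+O(\sqrt\gamma))=\gamma(\lambda+1/\lambda)(1+O(\sqrt\gamma)),$$

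and $25/12\le\lambda+1/\lambda\le5/2$.

In each case $x_j^+$ and $x_j^+y_j^+$ are positive, so the new point is positive. Lemma 4.2 completes the proof. ∎

## 6 Asymptotic Linear Convergence

We now close the orbit and deduce the convergence rate.

Let $T$ be the involution that applies $S$ to every block and exchanges the first chain pair, $x_1\leftrightarrow y_1$. It changes the signs of $f$ and $d_1$ and preserves $\xi$ and $s_1$. It therefore preserves the graph of $M$. Since $T$ only permutes the unordered pairs $\{x_i,y_i\}$, it commutes with safe steps from feasible points.

**Theorem 6.1** *For some $\zeta\in\mathcal D$, the algorithm takes $z^{\rm in}$ to $\chi Tz^{\rm in}$ in exactly $K+4$ safe steps, where $1/9\le\chi<1$.*

*Proof.* Map $\zeta\in\mathcal D$ to the parameter with the following components:

* $q^0$ is replaced by the block of $u^0$;
* $\sigma_k$ is replaced by $\sigma\mu(u^k)$, for $k=0,1,2$;
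* $w^0$ is replaced by the vector of chain products of $u^3$;
* $g$ is replaced by the point of $[g_0,1]$ nearest to $g+K-\mathcal N(\zeta)$.

This map is continuous by Lemmas 3.1 and 5.1. It takes $\mathcal D$ into itself by Lemmas 4.2, 5.4, and 5.5, since $O(\gamma)\le\sqrt\gamma$. By Brouwer's theorem, it has a fixed point $\zeta$.

By (18), the fixed point has $g_0<g<1$, and so $\mathcal N=K$. The slow phase thus consists of exactly $K$ unshortened steps. Fast steps are rejected by Lemma 3.2, so the algorithm reaches a multiple of $u^0$ after $K+1$ iterations.

At the fixed point, $u^k$ has block $q^k$ and $\sigma\mu(u^k)=\sigma_k$ for $k=0,1,2$. By (9) and (13), the Newton point at $u^k$ is $\lambda_ku^{k+1}$. Lemma 5.5 shows that the full step is allowed, and Lemma 4.2 shows that it is taken.

The point $Tu^3$ is normalized and feasible, with block $Sq^3=p^0$ and chain products $w^0$. Hence $Tu^3=z^{\rm in}$. The first $K+1$ steps have total length $O(\gamma)$, so

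$$\chi=(1-O(\gamma))\lambda_0\lambda_1\lambda_2\ge1/9.$$

Finally, $\chi<1$ because $\mu$ decreases. ∎

It remains to enter this orbit from the standard starting point.

**Theorem 6.2** *For each $\sigma\in(0,1/2]$, there are $\gamma^*,c>0$ with the following property. Let $\gamma=2\bar\gamma\le\gamma^*$, $\rho\in(0,\bar\gamma)$, and $\bar\phi>0$, and let $n$ be sufficiently large in terms of $\sigma,\gamma,\bar\phi$. Then there is a positive definite $n\times n$ matrix $M$ such that the algorithm, applied to (1) with $h=0$ and $x^0=y^0=e$, is strictly feasible from iteration 1 onward, accepts no fast step, and satisfies*

$$\phi_k\ge2\exp\Big(-\frac k{c\gamma^5n}\Big)\qquad\text{for all }k\ge0. \tag{21}$$

*Moreover,*

$$1-\frac1{c\gamma^5n}\ \le\ \lim_{k\to\infty}\phi_k^{1/k}\ \le\ 1-\frac{\sigma\bar\gamma(1-\gamma)}{8n}.$$

*Proof.* Start with the matrix of Theorem 6.1. All products at $z^{\rm in}$ are $O(1)$. We can therefore choose a positive multiple $(x,y)$ of $z^{\rm in}$ with $w_i\le\sigma$ for all $i$, and with $\mu$ bounded below by a positive constant depending only on $\sigma$.

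Since $2\sqrt{w_i}\le1+\sigma$, there are numbers $H_i>0$ with $H_ix_i+y_i/H_i=1+\sigma$. Let $H=\operatorname{diag}(H_i)$. Replace $M$ by $H^{-1}MH^{-1}$, and each point $(x,y)$ by $(Hx,H^{-1}y)$. This preserves positive definiteness, all products, and all steps from feasible points.

The chosen point now satisfies $y=Mx$ and $x+y=(1+\sigma)e$. It is thus the Newton point for a safe step from $(e,e)$; denote its value of $\mu$ by $\mu_1$. For $n>\bar\phi$, no fast step is attempted at $(e,e)$. Along the safe step,

$$\phi(\alpha)=n\big(1-\alpha(1-\sigma)+\alpha^2(\mu_1-\sigma)\big)+(1-\alpha)\|e-Me\| .$$

Its derivative is negative on $[0,1]$, because $\mu_1\le\sigma$. The value $\alpha=1$ satisfies (3) strictly, and so it is chosen.

From then on, Theorem 6.1 and the symmetry $T$ show that $\phi$ is multiplied by exactly $\chi^2\ge1/81$ in every $K+4$ iterations. Since $\phi_k$ is decreasing,

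$$\phi_k\ge\frac{n\mu_1}{81}\,81^{-k/(K+4)},\qquad\lim_{k\to\infty}\phi_k^{1/k}=\chi^{2/(K+4)} .$$

The lower bounds follow from $K\ge c\gamma^5n$, after decreasing $c$. The upper bound is (7). ∎

This problem satisfies all assumptions of [11] except strict complementarity: its unique solution is $(0,0)$. The point $(e,e)$ is of the form prescribed in [11, (16)–(18)]. If strict complementarity is restored, the slow convergence can still last arbitrarily long, with the same matrix.

**Corollary 6.3** *Let $M$ and the parameters be as in Theorem 6.2, and let $\epsilon\in(0,1)$. For all sufficiently small $\tau>0$, problem (1) with $h=\tau e$ satisfies Assumptions 1–3 of [11], and the algorithm started at $(e,e)$ needs more than $c\gamma^5n\log(1/\epsilon)$ iterations to reach $\phi_k\le\epsilon$.*

*Proof.* The unique solution $(0,\tau e)$ is strictly complementary. For small $\tau$, the first step is still a full step, and it produces a strictly feasible point. Any fixed number of subsequent safe steps depends continuously on $\tau$, by Lemma 3.1. The fast steps in this range are still rejected, by continuity, Lemma 3.2, and $\rho<1/4$. The result follows from (21). ∎

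Finally, we show that for $h=0$ the restriction on $\gamma$ in Theorem 6.2 cannot be dropped.

**Theorem 6.4** *Let $M$ be positive semidefinite, $h=0$, $\rho<1/4$, and $\sigma\le\bar\gamma/4$. If some iterate is feasible, then $\alpha_k=1$ for all large $k$, and $\phi_{k+1}/\phi_k\to\lambda^2$.*

*Proof.* By Lemma 3.2, all steps from feasible iterates are safe, with a fixed $\tilde\gamma\ge\bar\gamma$. Write $z=(x,y)$, and let $\Delta^c$ solve (2) with $\tilde\sigma=1$. The solution for $\tilde\sigma=0$ is $-z/2$, so

$$z(\alpha)=\pi(z+a\Delta^c),\qquad\pi=1-\alpha(1-\sigma)/2,\qquad a=\alpha\sigma/\pi\le\tilde\gamma/2 .$$

Put $v_i=w_i/\mu$ and $m_i=\Delta^cx_i\,\Delta^cy_i/\mu$, and let $\bar m\ge0$ be the mean of the $m_i$. As in the proof of Lemma 3.1,

$$\|m\|_1\le\sum_i\frac{(1-v_i)^2}{2v_i}\le\frac{\|v-e\|_1}{2\tilde\gamma}.$$

After the step,

$$v'-e=\frac{(1-a)(v-e)+a^2(m-\bar me)}{1+a^2\bar m},$$

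and therefore

$$\|v'-e\|_1\le(1-a+a^2/\tilde\gamma)\|v-e\|_1\le(1-a/2)\|v-e\|_1.$$

By Lemma 3.1, $a$ is bounded away from zero. Hence $v\to e$ and $m\to0$. The full step is thus eventually allowed, and

$$\mu(\alpha)/\mu=\pi^2+\alpha^2\sigma^2\bar m$$

is eventually decreasing on $[0,1]$. Its value at $\alpha=1$ tends to $\lambda^2$. ∎

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, 2 (2018), pp. 140–178.

[2] H. Bruin, R. Fokkink, G. Gu, and K. Roos, *On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization*, arXiv:1409.6108, 2014.

[3] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Mathematical Programming, 113 (2008), pp. 1–14.

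[4] M. Kojima, S. Mizuno, and A. Yoshise, *A primal-dual interior point algorithm for linear programming*, in Progress in Mathematical Programming, N. Megiddo, ed., Springer, 1989, pp. 29–47.

[5] W. F. Mascarenhas, *The BFGS method with exact line searches fails for non-convex objective functions*, Mathematical Programming, 99 (2004), pp. 49–61.

[6] S. Mizuno, *A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition*, Mathematics of Operations Research, 21 (1996), pp. 382–400.

[7] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Computational Optimization and Applications, 3 (1994), pp. 131–155.

[8] J. F. Sturm, *Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists*, Mathematics of Operations Research, 24 (1999), pp. 72–94.

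[9] M. Telgarsky, *Benefits of depth in neural networks*, in Proceedings of the 29th Conference on Learning Theory, 2016.

[10] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Annals of Operations Research, 62 (1996), pp. 233–252.

[11] S. J. Wright, *An infeasible-interior-point algorithm for linear complementarity problems*, Preprint MCS-P331-1092, Argonne National Laboratory, October 1992.

[12] Y. Ye and K. Anstreicher, *On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP*, Mathematical Programming, 62 (1993), pp. 537–551.

[13] Y. Zhang, *On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem*, SIAM Journal on Optimization, 4 (1994), pp. 208–227.
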